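\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Lbal}{\mathcal L^{bal}}

\title{Convergence of the Bias Adaptive Classifier\\ with a One-step Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi-level learning with one look-ahead step is a common way to correct the bias of imbalanced training data. For their bias adaptive classifier, Wang et al.\ (2023) show that the smallest expected squared upper-level gradient among $T$ iterations is $\tilde{\mathcal O}(1/\sqrt T)$. Their proof tracks the loss and the sampling noise along the whole trajectory. We give a proof in two displayed lines that looks at a single iteration. The upper-level objective is smooth and all its values lie in a short interval, so its gradient is small everywhere. Using only assumptions of the original proof, we obtain the stronger bound $\mathcal O(1/T)$, for the last iterate and for every draw of the mini-batches. With bounded features the rate is $\mathcal O(1/T^2)$, and an example shows that this rate is sharp.
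\end{abstract}

\section{Introduction}

Semi-supervised classifiers trained on imbalanced data tend to favor the majority classes. The \emph{learning to adapt classifier} (L2AC) method of \citet{wang2023} counters this with a small residual network, the bias attractor, placed after the linear classifier. Each iteration moves the classifier $\phi$ by one gradient step with learning rate $\alpha_t$. It then updates the attractor $\omega$ by differentiating a class-balanced loss $\Lbal$ through that step. The convergence theorem of that paper (Theorem F.1) states that, under smoothness and boundedness conditions, the learning rates $\alpha_t=c_1/t$ for $\phi$ and $\eta_t=c_2/(\sigma\sqrt t)$ for $\omega$ give
\begin{equation}\label{eq:goal}
\min_{t\le T}\ \E\big\|\nabla_\omega\Lbal(\phi^t(\omega^t))\big\|^2\le\tilde{\mathcal O}\big(1/\sqrt T\big).
\end{equation}

This resembles the usual guarantee for stochastic gradient descent (SGD), and it was proved in the same way. However, $\omega$ affects the balanced loss only through one step of length $\mathcal O(\alpha_t)$. No change of $\omega$ can therefore lower that loss by more than $\mathcal O(\alpha_t)$. A smooth function with a large gradient can be lowered by a large amount, so the gradient must be small. This is the whole proof.

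This note makes three contributions. (1) We prove Eq.~\eqref{eq:goal} with the better rate $\mathcal O(1/T)$, without a noise model or a sum over iterations. (2) We obtain the rate $\mathcal O(1/T^2)$ when the features are bounded. (3) We give a two-class example that attains the latter rate and shows what Eq.~\eqref{eq:goal} does not imply.

\section{Related Work}

\noindent\textbf{One-step bi-level learning} was applied to biased training data by \citet{ren2018} and \citet{shu2019}. The proof closest to that of \citet{wang2023} is the one for Meta-Weight-Net \citep{shu2019}. Both extend the telescoping analysis of nonconvex SGD \citep{ghadimi2013} to an objective that drifts over time. A rate of order $1/\sqrt T$ is also stated for a related scheme by \citet{sun2026}. That a one-step upper-level gradient carries a factor $\alpha_t$ is well known, and is visible in the update formulas of \citet{shu2019} and \citet[Proposition 3.1]{wang2023}. \citet{zhang2020} keep track of this factor, and assume $\inf_t\alpha_t>0$ in order to bound the gradient in the model parameters.

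\medskip\noindent\textbf{Gradient bounds from function values} are classical. \citet{landau1913} bounded a first derivative in terms of the function and its second derivative. The form we use is the standard decrease of a smooth function under one gradient step \citep[Section 1.2.3]{nesterov2004}, which we reprove below. Our contribution is the observation that this inequality can replace the entire trajectory analysis. We know of no earlier proof of Eq.~\eqref{eq:goal} along these lines.

\medskip\noindent\textbf{Truncated differentiation} is known to miss stationary points of the exact bi-level problem. \citet{shaban2019} give a counterexample, and \citet{ji2022} show that a non-vanishing error is unavoidable in general when a constant number of steps is unrolled. Our example in Section~\ref{sec:discussion} exhibits a similar failure for the losses and learning rates of L2AC.

\section{Methodology}

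\subsection{Problem setup and baseline proof}\label{sec:setup}

Let $\mathbf z_i=f^{\rm ext}_\theta(\mathbf x_i)$ be the feature of a sample, $\phi$ the matrix of the linear classifier (any offset is absorbed into $\mathbf z_i$), and $\Delta f_\omega$ the bias attractor. Parameters range over Euclidean spaces with their Euclidean norms. At iteration $t\ge1$ the lower-level loss on the current mini-batch is
\begin{equation}\label{eq:lower}
\mathcal L_t(\theta,\phi,\omega)=\sum_i a_i\,{\rm H}\big(\phi\mathbf z_i+\Delta f_\omega(\phi\mathbf z_i),\,\mathbf y_i\big).
\end{equation}
Here ${\rm H}$ is the softmax cross-entropy and $\mathbf y_i$ is a label or pseudo-label. The weights satisfy $a_i\ge0$ and $\sum_ia_i\le\Lambda:=1+\lambda_u$, where $\lambda_u$ is the weight of the unlabeled loss. Labels and weights are constants under differentiation. The upper-level loss $\Lbal(\theta,\phi)$ is the class-balanced cross-entropy of the network without the attractor. Write
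\[
g_t(\omega)=\nabla_\phi\mathcal L_t(\theta^t,\phi^t,\omega),\qquad \ell_t(\phi)=\Lbal(\theta^{t+1},\phi).
\]
By Eqs.~(4)--(6) of \citet{wang2023}, recalled in Appendix~\ref{app:alg}, the attractor is updated with a stochastic gradient of
\begin{equation}\label{eq:J}
J_t(\omega)=\ell_t\big(\phi^t-\alpha_tg_t(\omega)\big),
\end{equation}
in which $\theta^t$, $\theta^{t+1}$ and $\phi^t$ are held fixed. The gradient in Eq.~\eqref{eq:goal} is the one that drives this update, namely $\nabla J_t(\omega^t)$.

\medskip\noindent\textbf{Assumptions:} For every $t$ and all $\phi,\omega,\omega'$,
\begin{itemize}
\item[(A1)] the upper-level objective is $L$-smooth: $\|\nabla J_t(\omega)-\nabla J_t(\omega')\|\le L\|\omega-\omega'\|$;
\item[(A2)] the balanced loss has a bounded gradient: $\|\nabla\ell_t(\phi)\|\le\rho$;
\item[(A3)] the lower-level loss has a bounded gradient: $\|g_t(\omega)\|\le\rho$.
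\end{itemize}
All three come from \citet{wang2023}. Their statement assumes that $\Lbal$ is $L$-smooth with $\rho$-bounded gradients, and their proof applies this smoothness in both $\phi$ and $\omega$. This gives (A1) and (A2). Condition (A3) is invoked as an assumption within their proof.\footnote{It is printed there with an extra $\alpha_t$ inside the norm. The estimate $\alpha_t\rho^2+\frac L2\alpha_t^2\rho^2$ that it justifies uses it in the form (A3).} Section~\ref{sec:theory} shows that it is automatic when the features are bounded.

\medskip\noindent\textbf{The baseline proof:} The original argument splits the change of the loss into a $\phi$-part and an $\omega$-part, and bounds each by smoothness. It then sums over $t$, takes expectations to remove the noise cross terms, and estimates $\sum\alpha_t$, $\sum\eta_t$ and $\sum\eta_t^2$.

\subsection{Convergence from a single step}

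\begin{theorem}\label{thm:main}
Under {\rm(A1)--(A3)}, for every draw of the mini-batches, every $t\ge1$ and every $\omega$,
\begin{equation}\label{eq:main}
\|\nabla J_t(\omega)\|^2\le4L\rho^2\alpha_t .
\end{equation}
In particular, for $\alpha_t=c_1/t$ and any learning rates $\eta_t$,
\[
\min_{1\le t\le T}\E\|\nabla J_t(\omega^t)\|^2\le\E\|\nabla J_T(\omega^T)\|^2\le\frac{4L\rho^2c_1}{T},
\]
and so Eq.~\eqref{eq:goal} holds.
\end{theorem}

\begin{proof}
Put $h=\nabla J_t(\omega)$ and $\omega'=\omega-h/L$. By (A1),
\[
J_t(\omega)-J_t(\omega')=\int_0^{1/L}\langle\nabla J_t(\omega-rh),h\rangle\,dr\ \ge\ \int_0^{1/L}(1-Lr)\|h\|^2\,dr=\frac{\|h\|^2}{2L}.
\]
By (A2) the function $\ell_t$ is $\rho$-Lipschitz, so Eq.~\eqref{eq:J} and (A3) give
\[
J_t(\omega)-J_t(\omega')\ \le\ \rho\,\alpha_t\|g_t(\omega)-g_t(\omega')\|\ \le\ 2\rho^2\alpha_t .
\]
Comparing the two lines proves Eq.~\eqref{eq:main}. For the second claim take $t=T$ and $\omega=\omega^T$.
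\end{proof}

The look-ahead classifier is called $\phi^{t+1}(\omega)$ in the main text of \citet{wang2023} and $\phi^t(\omega)$ in their appendix. Since Eq.~\eqref{eq:main} holds at every $\omega$, the convention does not matter: it also bounds $\|\nabla J_{T-1}(\omega^T)\|^2$ by $4L\rho^2c_1/(T-1)$ for $T\ge2$.

\subsection{Theoretical analysis with bounded features}\label{sec:theory}

The proof of the convergence theorem is now complete. It did not use the original hypotheses on the derivatives of the attractor. With bounded features, those hypotheses can replace both (A1) and (A3), and they give a faster rate.

\begin{proposition}\label{prop:fast}
Assume {\rm(A2)} and $\|\mathbf z_i\|\le R$ throughout training. Let $(\mathbf u,\omega)\mapsto\Delta f_\omega(\mathbf u)$ be twice differentiable, with first and second derivatives bounded in operator norm by $\delta$ and $B$. Then, for all $t$ and $\omega$,
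\[
\|g_t(\omega)\|\le\sqrt2\,\Lambda R(1+\delta),\qquad \|\nabla J_t(\omega)\|\le\rho C\alpha_t,
\]
where $C=\Lambda R\big(\delta(1+\delta)+\sqrt2B\big)$. For $\alpha_t=c_1/t$ this gives $\|\nabla J_T(\omega^T)\|^2\le(\rho Cc_1)^2/T^2$.
\end{proposition}

The proof is in Appendix~\ref{app:prop}. The first bound is (A3), after enlarging $\rho$. The original proof does not track changes of $\theta$, and for fixed $\theta$ and finitely many inputs a bound $R$ always exists. In that setting the hypotheses printed in the original statement therefore suffice by themselves.

\section{Discussion}\label{sec:discussion}

\noindent\textbf{Which parts of the original argument disappear?} Table~\ref{tab:compare} compares the two proofs. Ours never compares different iterations, so it also allows the feature extractor to change during training.

\begin{table}[ht]
\centering
\caption{Ingredients and conclusions of the two proofs. Both use (A1)--(A3).}\label{tab:compare}
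\smallskip
\begin{tabular}{lcc}
\toprule
 & \citet{wang2023} & Theorem~\ref{thm:main}\\
\midrule
Smoothness in $\phi$ & used & not used\\
Unbiased noise with finite variance & used & not used\\
Schedule for $\eta_t$; $\alpha_t\le2/L$, $\eta_t<1/L$ & used & not used\\
Telescoping and series estimates & used & not used\\
\midrule
Rate & $\mathcal O(\log T/\sqrt T)$ & $4L\rho^2c_1/T$\\
Iterate & best & last\\
Sense & in expectation & every draw\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Is the faster rate sharp?} Yes. Take two classes, the constant feature $\mathbf z=1$, the attractor $\Delta f_\omega\equiv(\omega,0)$ with $\omega\in\mathbb R$, and $\lambda_u=0$. Every lower-level batch has nine samples of the first class and one of the second. Let $v=\phi_1-\phi_2$ and $s(x)=1/(1+e^{-x})$. Then
\[
g_t(\omega)=\big(s(v^t+\omega)-\tfrac9{10}\big)(1,-1),\qquad\nabla\ell_t(\phi)=\big(s(v)-\tfrac12\big)(1,-1).
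\]
All balanced batches have the same loss, so there is no noise. Start from $v^1=2$ and $\omega^1=0$, and use $\alpha_t=1/(2t)$ and $\eta_t=1/(2\sqrt t)$. This gives
\begin{equation}\label{eq:example}
v^{t+1}(\omega)=v^t-\frac{s(v^t+\omega)-\frac9{10}}{t},\qquad
J_t'(\omega)=-\frac{s'(v^t+\omega)}{t}\Big(s\big(v^{t+1}(\omega)\big)-\tfrac12\Big).
\end{equation}
Since $|s'|,|s''|\le\frac14$, we have $|J_t'|\le\frac1{8t}$ and $|J_t''|\le\frac18+\frac1{64}$. Our assumptions, and the smoothness and learning-rate conditions of the original theorem, hold with $L=\delta=R=1$, $B=0$ and $\rho=\sqrt2$.

The attractor moves little: $|\omega^t|\le\frac1{16}\sum_{k\ge1}k^{-3/2}\le\frac3{16}$. Hence $m_t:=\log9-\omega^t$ lies in $[2,3]$. As $s(m_t+\omega^t)=\frac9{10}$, the mean value theorem gives $v^{t+1}=v^t-\kappa_t(v^t-m_t)$ with $0\le\kappa_t\le\frac14$. By induction $v^t\in[2,3]$ for all $t$. Since $s(2)-\frac12>\frac38$ and $0\le v^t+\omega^t\le4$, Eq.~\eqref{eq:example} yields
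\[
|J_t'(\omega^t)|\ge\frac{3s'(4)}{8t}.
\]
Thus $\min_{t\le T}|J_t'(\omega^t)|^2$ is of order exactly $1/T^2$.

\medskip\noindent\textbf{Does the theorem make the classifier stationary for the balanced loss?} No. In the same example,
\[
\|\nabla\ell_t(\phi^t)\|^2=2\big(s(v^t)-\tfrac12\big)^2>\tfrac14\qquad\text{for all }t.
\]
The original statement writes its gradient without a subscript. It must be taken in $\omega$, as it is in the original proof, because the statement is false for the gradient in $\phi$. The iterates need not approach stationarity for the exact bi-level problem either. In the example, the lower-level minimizers satisfy $v=\log9-\omega$, so the derivative of the exact objective at $\omega^t$ has modulus $s(m_t)-\frac12>\frac38$. These remarks concern the decaying learning rates of the theorem. They do not bear on the experiments of \citet{wang2023}, which use Adam and a different schedule.

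\section{Conclusion}

The convergence theorem for L2AC follows from comparing two bounds on the decrease of the upper-level objective within one iteration. The comparison gives a faster rate under fewer assumptions. It also shows that the guarantee comes from the decay of the lower-level learning rate, and holds however the attractor is updated.

\appendix

\section{Algorithm}\label{app:alg}

In our notation, iteration $t=1,2,\dots$ of L2AC \citep[Algorithm 1]{wang2023} is as follows.
\begin{enumerate}
\item Draw a labeled, an unlabeled and a class-balanced mini-batch. Compute pseudo-labels and form $\mathcal L_t$ as in Eq.~\eqref{eq:lower}.
\item Set $\theta^{t+1}=\theta^t-\alpha_t\nabla_\theta\mathcal L_t(\theta^t,\phi^t,\omega^t)$ and $\phi^{t+1}=\phi^t-\alpha_tg_t(\omega^t)$.
\item Set $\omega^{t+1}=\omega^t-\eta_t\big(\nabla J_t(\omega^t)+\xi^t\big)$, where $\xi^t$ is the error made by evaluating $\ell_t$ on the balanced mini-batch.
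\end{enumerate}

\section{Proof of Proposition~\ref{prop:fast}}\label{app:prop}

\begin{proof}
Fix $t$ and put $\mathbf u_i=\phi^t\mathbf z_i$, which does not depend on $\omega$. Define
\[
\mathbf p_i(\omega)={\rm softmax}\big(\mathbf u_i+\Delta f_\omega(\mathbf u_i)\big),\qquad A_i(\omega)=\mathbf I+\partial_{\mathbf u}\Delta f_\omega(\mathbf u_i).
\]
Differentiating Eq.~\eqref{eq:lower} gives
\[
g_t(\omega)=\sum_ia_i\,A_i(\omega)^\top\big(\mathbf p_i(\omega)-\mathbf y_i\big)\,\mathbf z_i^\top .
\]
We have $\|A_i\|_{\rm op}\le1+\delta$, and $\|\mathbf p_i-\mathbf y_i\|\le\sqrt2$ because both are probability vectors. This proves the first bound.

The Jacobian ${\rm diag}(\mathbf p)-\mathbf p\mathbf p^\top$ of the softmax has its eigenvalues in $[0,1]$, so $\mathbf p_i$ is $\delta$-Lipschitz. Also $A_i$ is $B$-Lipschitz in operator norm. Hence $A_i^\top(\mathbf p_i-\mathbf y_i)$ is Lipschitz with constant $\delta(1+\delta)+\sqrt2B$, and $g_t$ is $C$-Lipschitz. By Eq.~\eqref{eq:J} and (A2), $J_t$ is $\rho C\alpha_t$-Lipschitz, which is the second bound.

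The implementation of \citet[Appendix D.1]{wang2023} stops the gradient at the input of the attractor. In that case $A_i=\mathbf I$, and the same estimates hold.
\end{proof}

\end{document}
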